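\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\NAND}{\operatorname{NAND}}
\newcommand{\cS}{\mathcal{S}}

\title{A Direct Hardness Proof for Egalitarian Electricity Division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a power station cannot serve all households at once, the households
have to take turns. Baghel, Levit and Segal-Halevi showed that an
egalitarian schedule for $n$ households may require $n-1$ cuts and is
PPA-hard to compute. Their proof relies on the PPA-hardness of consensus
halving. We prove both statements from the definitions, using only the
standard simulation of algorithms by circuits. Each gate of a circuit becomes
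one linear equation, and the coefficients of these equations are the decimal
digits of the demands. The hardness proof concerns exact optimization with
demands given in binary, and it applies with or without a limit of $n-1$ cuts.
Under that limit, a separate short argument gives hardness of approximation
for unit demands and piecewise-constant utilities.
\end{abstract}

\section{Introduction}

A grid operator facing a shortage must decide who gets power and when.
Baghel, Levit and Segal-Halevi \cite{BLS} treat this as a cake-cutting problem
in which the cake is time, and several households may share a piece as long as
the supply covers their demands. A schedule is \emph{egalitarian} if it makes
the smallest utility as large as possible. Their main result
\cite[Theorem~4.1]{BLS} says that such a schedule (a) may require $n-1$ cuts,
and (b) is PPA-hard to compute.

They obtain the theorem from consensus halving, whose hardness is a deep
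result. We show that neither this result nor the hardness of any other
intermediate problem is needed. We go through three cases.
(1) With identical demands and uniform utilities, counting pieces gives
part (a).
(2) With different demands, given in binary, and uniform utilities, one
equation per gate gives part (b). This completes the proof of the theorem.
(3) With identical demands and piecewise-constant utilities, even a constant
additive error is PPA-hard to achieve with $n-1$ cuts. The third case is a
supplement. We include it because the original proof, though not the theorem,
also touches on approximation and uses small demands.

\section{Related Work}

The proof in \cite{BLS} sets $n-1$ small households against one large
household whose valuation is the average of theirs. An egalitarian schedule is
then a consensus halving for the small households. Part (a) follows from the
lower bound on cuts in \cite{Alon}, and part (b) from the theorem of
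Filos-Ratsikas and Goldberg \cite{FG}. That theorem has since been simplified
and sharpened \cite{FHSZ,DFHM,LXY}. However, the proofs still start from the
PPA-hardness of Tucker's lemma \cite{ABB}, and simulate many copies of a
circuit in order to survive stray cuts. Moreover, this route needs a limit on
the number of cuts. Without one, its instances are solved by bisecting every
interval on which all value densities are constant.

The closest work is that of Hartman, Baghel and Segal-Halevi
\cite[Theorem~1]{HBS}. They prove NP-hardness for uniform utilities by a
reduction from \textsc{Partition}, a possibility already noted in \cite{BLS}.
Since the textbook reductions to \textsc{Partition} preserve witnesses, this
also implies part (b), and it is the simplest earlier route that we know.
Written out, it is the chain
\[
\text{circuit}\to\textsc{3-Sat}\to\textsc{Subset Sum}\to\textsc{Partition}
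\to\text{electricity division}.
\]
We keep their averaging argument for the last arrow, and replace the first
three arrows by one equation. This removes the conversion of gates into
clauses, the two numbers per variable together with the digits that keep them
consistent, and the two balancing numbers that turn a subset sum into a
partition.

Our equation combines three known ideas. Groth, Ostrovsky and Sahai \cite{GOS}
use the fact that bits satisfy $z=\NAND(x,y)$ exactly when
$x+y+2z\in\{2,3\}$. Packing several equations into the digits of one goes back
at least to Karp \cite{Karp}. Reading truth values relative to a reference bit
is familiar from the reduction to not-all-equal satisfiability
\cite[Chapter~9]{PapBook}. What we add is the observation that the output wire
can serve as the reference bit, and that this makes the total demand exactly
twice the supply.

For connected cake divisions, Aumann, Dombb and Hassidim \cite{ADH} show that
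egalitarian welfare is NP-hard to approximate within any factor below $2$. Our
supplement in Section~\ref{sec:approx} is a short variant of their result with
a weaker factor. It borrows their use of agents as separators. Reductions from
satisfiability to connected cake cutting appear in \cite{ABKR,GHS}.

\section{Model and notation}

\subsection{Supply and demand}

We follow the model of \cite{BLS}. There is a constant supply $\cS>0$ during a
time-interval $[0,T]$, and each agent $i\in\{1,\dots,n\}$ has a demand $d_i>0$.
An \emph{allocation} with $c$ \emph{cuts} divides $[0,T]$ into $c+1$ intervals
of positive length, called \emph{pieces}, and lists the agents connected on
each piece. The total demand of these agents is the \emph{load} of the piece,
and it must be at most $\cS$. We write $X_i$ for the union of the pieces on
which agent $i$ is connected.

\subsection{Utility and fairness}

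The utility $u_i$ of agent $i$ is a non-atomic measure with $u_i([0,T])=1$. It
is \emph{uniform} if it is proportional to length. The \emph{welfare} of an
allocation is $\min_i u_i(X_i)$. The largest possible welfare is the
\emph{egalitarian value}, and an allocation that attains it is
\emph{egalitarian}. \emph{Egalitarian electricity division} is the following
problem.

\medskip\noindent
INPUT: the supply, the demands, and utilities with piecewise-constant
densities, all given by rational numbers in binary.

\smallskip\noindent
OUTPUT: an egalitarian allocation.

\subsection{Computational considerations}

A problem is \emph{PPA-hard} if every search problem in the class PPA
\cite{Pap} reduces to it. A reduction consists of two polynomial-time maps: one
transforms the instance, and the other turns any solution of the new instance
into a solution of the original one.

By definition, every instance of a problem in PPA has a solution, and
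solutions have polynomial length and can be checked in polynomial time. We use
nothing else about PPA. By padding, all solutions of an instance may be taken
to have the same length. The only result that we quote is the simulation of
algorithms by circuits \cite[Section~6.1]{AB}, written with NAND gates.

\begin{fact}\label{fact}
Let $R(I,w)$ be a polynomial-time predicate, where $w$ is a bit string whose
length is a fixed positive polynomial in $|I|$. Given $I$, one can construct in
polynomial time a circuit of two-input NAND gates whose output on $w$ is $0$ if
and only if $R(I,w)$ holds.
\end{fact}

When $R(I,w)$ says that $w$ solves $I$, we call this the \emph{checking
circuit} of $I$. Adding idle gates if necessary, we assume that every input
feeds some gate.

\section{Lower Bounds for Electricity Division}

\subsection{Identical Demands, Uniform Utilities}\label{sec:cuts}

Let all $n$ agents have demand $\cS$ and uniform utilities. Equal turns give
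welfare $1/n>0$, so an egalitarian allocation connects every agent on some
piece. No piece can serve two agents. Hence there are at least $n$ pieces, and
at least $n-1$ cuts.

\subsection{Different Demands, Uniform Utilities}

Suppose that the demands add up to $2\cS$. Then everyone can be connected half
of the time only if no supply is ever wasted. We will choose the demands so
that any set of agents that wastes nothing spells out a successful run of a
checking circuit.

\begin{theorem}\label{main}
Even with uniform utilities, egalitarian electricity division among $n$ agents
\begin{enumerate}
\item[(a)] may require $n-1$ cuts, for every $n$;
\item[(b)] is PPA-hard to compute exactly, with demands given in binary.
\end{enumerate}
Part (b) holds on instances whose egalitarian value is $1/2$ and is attained
with one cut. It therefore holds whether the number of cuts is unrestricted,
limited to $n-1$, or required to be the least among egalitarian allocations.
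\end{theorem}

\begin{proof}
Part (a) was proved in Section~\ref{sec:cuts}. For part (b), take an instance
$I$ of a problem in PPA and its checking circuit, with gates $g=0,\dots,m-1$.

\emph{The equations.} Introduce a $0/1$ variable for each wire, that is, for
each circuit input and each gate output. Among these, let $x_g,y_g$ be the
inputs of gate $g$, let $z_g$ be its output, and let $f$ be the output of the
circuit. With one new $0/1$ variable $s_g$ per gate, consider the system
\begin{equation}\label{gate}
x_g+y_g+2z_g+s_g+f=3 \qquad (g=0,\dots,m-1).
\end{equation}
When $f=0$, equation $g$ says that $z_g,s_g$ are the two binary digits of
$3-x_g-y_g$. The high digit of this number is $\NAND(x_g,y_g)$. So the
solutions of \eqref{gate} with $f=0$ correspond exactly to the runs of the
circuit with output $0$, and there is at least one. The coefficients in each
equation add up to $6$, so flipping all variables preserves \eqref{gate}.
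Hence \emph{every} solution of \eqref{gate} yields a solution of $I$: flip all
variables if $f=1$, and read the circuit inputs.

\emph{The agents.} List the variables as $b_1,\dots,b_n$. Multiply equation $g$
by $10^g$, add, and collect terms to get
\begin{equation}\label{sum}
\sum_{i=1}^n d_ib_i=\cS,
\qquad\text{where}\quad \cS=33\ldots3
\quad\text{and}\quad \sum_{i=1}^n d_i=66\ldots6=2\cS .
\end{equation}
Each left-hand side in \eqref{gate} lies between $0$ and $6$, so by uniqueness
of decimal digits, \eqref{sum} is equivalent to \eqref{gate}. Take supply $\cS$
and agents with uniform utilities and demands $d_1,\dots,d_n$. These are
positive integers of at most $m$ digits, computable in polynomial time. The
sets of agents with total demand $\cS$ are precisely the solutions of
\eqref{gate}.

\emph{The allocation.} Connecting one such set for the first half of the time,
and its complement for the second half, gives welfare $1/2$ with one cut. So in
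any egalitarian allocation, the average load over time is
\[
\sum_{i=1}^n d_i\,u_i(X_i)\;\ge\;\frac12\sum_{i=1}^n d_i\;=\;\cS .
\]
No load exceeds $\cS$, so equality holds: the welfare is $1/2$, and every piece
has load exactly $\cS$. The agents connected on the first piece thus give a
solution of \eqref{gate}, and hence of $I$.
\end{proof}

For example, the circuit $z=\NAND(x,y)$, $f=\NAND(y,z)$ gives $\cS=33$ and the
following demands.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Agent & $x$ & $y$ & $z$ & $f$ & $s_0$ & $s_1$ \\ \hline
Units: $x+y+2z+s_0+f$ & 1 & 1 & 2 & 1 & 1 & 0 \\ \hline
Tens: $y+z+2f+s_1+f$ & 0 & 1 & 1 & 3 & 0 & 1 \\ \hline
Demand & 1 & 11 & 12 & 31 & 1 & 10 \\ \hline
\end{tabular}
\end{center}
The only sets of total demand $33$ are $\{y,z,s_1\}$ and its complement. Both
decode to $(x,y)=(0,1)$, the one input on which the circuit outputs $0$.

\subsection{Identical Demands, Additive Utilities}\label{sec:approx}

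This subsection is not needed for Theorem~\ref{main}. The instances above have
large demands, and like all instances with uniform utilities they admit a fully
polynomial approximation scheme \cite{HBS}. With non-uniform utilities and a
limit on cuts, as in the reduction of \cite{BLS}, hardness needs neither large
demands nor exactness.

\begin{proposition}\label{approx}
Let the supply and all demands be $1$, and let the utilities be piecewise
constant. It is PPA-hard to find an allocation with at most $n-1$ cuts and
welfare greater than $5/18$, even when the egalitarian value is $1/3$ and is
attained with $n-1$ cuts.
\end{proposition}

\begin{proof}
Write each gate of the checking circuit as the clauses $(x\vee z)$,
$(y\vee z)$, $(\bar x\vee\bar y\vee\bar z)$, and add $(\bar f\vee\bar f)$. As
in \cite{Tovey}, replace the occurrences of each repeated variable by distinct
copies, and force the copies to agree by a cycle of implications. Now each
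clause has two or three distinct literals, and each literal is in at most two
clauses. The formula is satisfiable, and any satisfying assignment solves the
original instance.

Lay out a unit interval $J_\ell$ for each literal $\ell$, with a further unit
interval, called a \emph{wall}, between each two consecutive ones. Each wall
has three \emph{guards}, agents who value only that wall and value it
uniformly. There is also an agent for each variable and for each clause. Such
an agent spreads value $1/3$ uniformly over each of three \emph{blocks}:
\begin{itemize}
\item for a variable $x$, the blocks are $J_x$, $J_{\bar x}$ and the first wall;
\item for a clause, they are a half of $J_\ell$ for each of its literals
$\ell$, and the first wall if it has only two literals. Two clauses containing
$\ell$ use opposite halves of $J_\ell$.
\end{itemize}
Because of the guards, the welfare is at most $1/3$. Given a satisfying
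assignment, give each guard a third of its wall, each variable the interval of
its false literal, and each clause its block for one true literal. These $n$
intervals do not overlap. Extending them to cover all the time gives welfare
$1/3$ with $n-1$ cuts.

Conversely, take an allocation with at most $n-1$ cuts and welfare above
$5/18$. Every agent needs a piece and no piece is shared, so every agent has
exactly one piece. The guards hold more than $5/6$ of each wall. Hence the
piece of any other agent meets at most one $J_\ell$, and draws value less than
$1/18$ from walls. It therefore draws more than $2/9$ from a single block
inside some $J_\ell$, that is, it covers more than $2/3$ of that block. For
each variable, declare false the literal whose interval its agent uses. Less
than $1/3$ of that interval is left for others. Each clause holds more than
$1/3$ of $J_\ell$ for one of its literals $\ell$, so that literal is true.
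\end{proof}

\section{Conclusion and Future Work}

Both parts of the theorem of \cite{BLS} have elementary proofs that use only
uniform utilities. For such utilities the bound in part (a) is tight, since $n$
pieces always suffice \cite[proof of Theorem~1]{BRS}. The proof of part (b)
involves no parity argument, and applies unchanged to every total search
problem whose solutions are short and checkable in polynomial time.

The reduction in \cite{BLS} has one further feature, which is not part of the
theorem and which we do not reproduce: under the limit of $n-1$ cuts, it gives
hardness when only two maximal sets of agents fit within the supply. It would
be interesting to find an equally short proof for that special case.

\end{document}
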